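# Asymptotic independence of the sum of squared Kendall's taus and a sparse thresholded Kendall matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider testing the mutual independence of $d$ continuous variables from $n$ observations. Adaptive tests use the fact that, under the null hypothesis, the standardised sum $S_\tau$ of squared Kendall's taus is asymptotically independent of the largest absolute tau. We replace this maximum by the whole hard-thresholded Kendall matrix, including the values, signs and positions of its entries. Let $p$ be the null probability that an entry survives the threshold. If $n,d\to\infty$, $p\to0$ and $dp\ln(e/p)=o(n)$, the null law of $S_\tau$ given this matrix is asymptotically standard normal, with an explicit error bound. The condition $p\to0$ is necessary, and it is also sufficient when $d=O(n)$. The second condition is sharp in the exponent: if $d$ grows at most polynomially in $n$ and $dp\ge n^{1+\epsilon}$, then $S_\tau$ is asymptotically a function of the thresholded matrix.

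**KEYWORDS** Asymptotic independence; conditional central limit theorem; high dimensions; Kendall's tau; phase transition

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62G10; 62H15; 60F05

## 1. Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)^\top$ have continuous margins. From $n$ independent copies of $\boldsymbol X$, one wishes to test

$$H_0: X_1,\dots,X_d\quad\text{are mutually independent.}$$

Sums of squared correlations, or $L_2$-type statistics, are designed for many weak dependences (Schott 2005; Leung and Drton 2018; Mao 2018). Maxima, or $L_\infty$-type statistics, are designed for a few strong ones (Han, Chen, and Liu 2017).

The two types are easy to combine when they are asymptotically independent under $H_0$. For Pearson-type statistics this was proved by Li and Xue (2015) and Feng, Jiang, Liu, and Xiong (2022). Shi, Jiang, Du, and Miao (2024) proved it for Kendall's tau when $\ln d=o(n^{1/3})$, and their Theorem 3.1 is our starting point. Wang, Liu, Feng, and Ma (2024) treated three classes of rank correlations, and Zhao, Wang, and Feng (2026) allowed finitely many power sums. The maximum has been replaced by a fixed number of the largest Pearson correlations (Zhao and Ma 2026), and by the point process of extreme sample covariances (Heiny and Kleemann 2023). Shi (2026) isolated the Bonferroni argument that underlies many such proofs.

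All these results concern levels exceeded by a bounded number of entries on average. Many procedures use far more entries. Examples are higher criticism (Donoho and Jin 2004), sums of a growing number of top correlations, and the degrees or eigenvalues of a correlation network. At such levels every variable may take part in an exceedance, so one can no longer argue by deleting the variables involved.

This paper asks how much of the Kendall matrix can be revealed before the null law of the $L_2$-type statistic changes. Suppose that we reveal all entries above a level that each exceeds with probability $p$. We prove that the statistic stays conditionally normal if $p\to0$ and $dp\ln(e/p)=o(n)$. For $d=O(n)$, this raises the number of revealed entries from $O(1)$ to $o(d^2)$, which is best possible. For larger $d$ there is a phase transition. If $d$ is polynomial in $n$ and $dp\ge n^{1+\epsilon}$, the revealed entries asymptotically determine the statistic, even when they form a vanishing fraction of the matrix.

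Section 2 fixes the notation. Section 3 gives the main theorems and the resulting test, and Section 4 concludes. Quoted results are collected in Appendix 1 and proofs in Appendix 2.

## 2. Preliminary: the $L_2$-type statistic and the thresholded Kendall matrix

We work under $H_0$ throughout, with $n,d\ge3$. The rank vectors $R_1,\dots,R_d$ are independent and uniform on the symmetric group $\mathfrak S_n$. Let $R,R_0,R_{d+1},\dots$ be further independent copies. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in the proof of Theorem 3.2(2).

For $x,y\in\mathfrak S_n$, put $s(x)=(\operatorname{sign}(x_i-x_j))_{i<j}$. Kendall's tau is $\tau(x,y)=\binom n2^{-1}s(x)^\top s(y)$, and its standardised version is

$$z(x,y)=\nu^{-1}s(x)^\top s(y),\qquad \nu^2=\frac{n(n-1)(2n+5)}{18}.$$

For a symmetric kernel $H$, write $H_{k\ell}=H(R_k,R_\ell)$ and let $\|H\|_q$ be the $L^q$ norm of $H_{12}$. We also regard $H$ as the operator $f\mapsto \mathrm E\{H(\cdot,R)f(R)\}$. Its Hilbert–Schmidt norm is then $\|H\|_2$, and $H^{(r)}$ denotes the kernel of its $r$th power.

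Call $H$ *invariant* if $H(x\circ\pi,y\circ\pi)=H(x,y)$ for all $\pi\in\mathfrak S_n$. In that case the law of $H(x,R)$ does not depend on $x$. Consequently, invariant kernels evaluated along the edges of a forest are independent. Every function of $z$ is invariant.

Let $\kappa^2=\mathrm{Var}(z_{12}^2)$ and $h=(z^2-1)/\kappa$. The statistics of Mao (2018) and Han et al. (2017) are

$$S_\tau=\binom d2^{-1/2}\sum_{k<\ell\le d}h_{k\ell},\qquad M_\tau=\max_{k<\ell\le d}z_{k\ell}^2-4\ln d+\ln\ln d .$$

The following result is quoted only for comparison.

**Lemma 2.1 (Theorem 3.1 of Shi et al. 2024):** *If $n,d\to\infty$ and $\ln d=o(n^{1/3})$, then*
$$\Pr(S_\tau\le x,M_\tau\le y)\to\Phi(x)\exp\{-(8\pi)^{-1/2}e^{-y/2}\}.$$

For a non-random level $t\ge0$, define $J=1\{|z|>t\}$, $Y=zJ$ and

$$T_t=(Y_{k\ell})_{k<\ell\le d},\qquad p=\Pr(|z_{12}|>t),\qquad L=\ln(e/p).$$

We always assume $p>0$. The matrix $T_t$ is a weighted network with expected degree $(d-1)p$. The event $\{M_\tau\le y\}$ in Lemma 2.1 says only that this network is empty, at a level with $p\asymp d^{-2}$.

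**Lemma 2.2:**

(1) $\mathrm Ee^{cz_{12}^2}\le2$, $\|h\|_4\le C$, $t^2\le CL$, $\mathrm E(z_{12}^2J_{12})\le CpL$ *and* $\mathrm E(h_{12}^2J_{12})\le CpL^2$.

(2) *The operator $h$ is positive semidefinite and $\|h\|_{\rm op}\le C/n$.*

## 3. The proposed test method

Let $P_t$ be any $p$-value computed from $T_t$, possibly with randomisation independent of the data. The null law of $T_t$ depends only on $(n,d,t)$, so any statistic of $T_t$ can be calibrated by simulation. We consider

$$C_{\tau,t}=\min\{P_t,\,1-\Phi(S_\tau)\}.$$

To treat all choices of $P_t$ at once, we study the conditional law of $S_\tau$. With $W_1$ the Wasserstein distance, define

$$\mathcal W=\mathrm E\,W_1\{\mathcal L(S_\tau\mid T_t),N(0,1)\},\qquad \mathcal K=\mathrm E\sup_x|\Pr(S_\tau\le x\mid T_t)-\Phi(x)| .$$

By Lemma A.1 and Jensen's inequality,

$$\sup_{x,B}|\Pr(S_\tau\le x,T_t\in B)-\Phi(x)\Pr(T_t\in B)|\le\mathcal K\le2\mathcal W^{1/2},\tag{1}$$

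where $B$ ranges over all sets of matrices.

Three lemmas lead to the main theorem. The first is not specific to ranks. It reduces conditioning on a whole network to a prediction problem for one vertex.

**Lemma 3.1:** *Let $R_0,R_1,\dots$ be i.i.d. on a finite set. Let $Y$ and $h$ be any symmetric kernels such that $\mathrm Eh(x,R_1)=0$ for all $x$ and $\|h\|_2=1$. For $d\ge3$, put $S=\binom d2^{-1/2}\sum_{k<\ell\le d}h_{k\ell}$ and*

$$\beta=\big\|\mathrm E(h_{01}\mid R_j,Y_{0j}:1\le j\le3d)\big\|_2 .$$

*Then*

$$\mathrm E\,W_1\{\mathcal L(S\mid Y_{k\ell}:1\le k<\ell\le d),N(0,1)\}\le C\big(\beta+\|h^{(2)}\|_2+d^{-1/2}\|h\|_4^3\big).$$

The second lemma limits what the exact value of an entry can reveal. Let $\delta(x,y)=\{1-\tau(x,y)\}/2$ be the fraction of discordant pairs.

**Lemma 3.2:** *For distinct $x,y\in\mathfrak S_n$,*
$$\Pr\{z(x,R)=z(y,R)\}\le C\delta(x,y)^{-2}n^{-3/2}.$$

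**Lemma 3.3:** *For the kernels $h$ and $Y$ of Section 2, $\beta^2\le C\{pL^2+(1+dpL)/n\}$.*

**Theorem 3.1:** *Under $H_0$, for all $n,d\ge3$ and all $t\ge0$ with $p>0$,*

$$\mathcal W\le C\left\{\sqrt p\,\ln(e/p)+\sqrt{\frac{dp\ln(e/p)}{n}}+\frac1{\sqrt n}+\frac1{\sqrt d}\right\}.$$

*In particular, $\mathcal K\to0$ whenever*

$$n,d\to\infty,\qquad p\to0,\qquad dp\ln(e/p)=o(n).\tag{2}$$

The level can also be chosen so as to retain a given number of entries.

**Corollary 3.1:** *Let $V_K$ list the positions and signed values of the $K\ge1$ entries $z_{k\ell}$ of largest modulus, with ties broken in a fixed order. Put $q=K/\binom d2$. Under $H_0$, if $n,d\to\infty$, $\ln d\le n$, $q\to0$ and $dq\ln(e/q)=o(n)$, then*

$$\sup_{x,B}|\Pr(S_\tau\le x,V_K\in B)-\Phi(x)\Pr(V_K\in B)|\to0 .$$

**Remark 3.1:** The case $K=1$, together with the Gumbel limit of Han et al. (2017), gives Lemma 2.1. When $d=O(n)$, every $K=o(d^2)$ is allowed. A statistic computed from $V_K$ or $T_t$ need not be continuous or symmetric, and need not have a limit law.

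We next show that neither condition on $p$ in (2) can be dropped.

**Theorem 3.2:** *Assume $H_0$ and let $n,d\to\infty$.*

(1) *If $\mathcal K\to0$, then $p\to0$. Hence, for $d=O(n)$, $\mathcal K\to0$ if and only if $p\to0$.*

(2) *If $d\le n^A$ and $dp\ge n^{1+\epsilon}$ for fixed $A>0$ and $\epsilon\in(0,1/2]$, then*

$$\mathrm E\,\mathrm{Var}(S_\tau\mid T_t)\le n^{-\epsilon+o(1)}.$$

Thus, if $d=n^{a+o(1)}$ and $p=n^{-b+o(1)}$ with fixed $a,b>0$, the statistic $S_\tau$ is asymptotically independent of $T_t$ when $a-b<1$. It is asymptotically determined by $T_t$ when $a-b>1$.

**Remark 3.2:** The network $T_t$ resembles a random geometric graph with $d$ vertices and latent dimension $n$. For such graphs, the scale $dp\ln(e/p)\asymp n$ appears in the lower bound of Mao and Zhang (2024) for recovering latent inner products. Liu, Mohanty, Schramm, and Yang (2021) study latent vectors conditionally on the graph. We use neither result, but several devices in our proofs have earlier sources.

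- Revealing extra observations until a monotone quantity stabilises follows the idea of the pinning lemma of Montanari (2008).
- Centred cycle counts were used to detect geometry by Bubeck, Ding, Eldan, and Rácz (2016).
- Bounding eigenvalues through their multiplicities goes back to Sarnak and Xue (1991).

Finally, we give the null distribution of the combined statistic.

**Theorem 3.3:** *Assume $H_0$ and (2). If $P_t$ converges in distribution to $U[0,1]$, then $\Pr(C_{\tau,t}\le u)\to2u-u^2$ for every $u\in(0,1)$.*

The rule of Shi et al. (2024), which rejects when the smaller $p$-value is below $1-\sqrt{1-\alpha}$, therefore keeps asymptotic level $\alpha$ for every such $P_t$.

## 4. Conclusion

Under $H_0$ and (2), the sum of squared Kendall's taus is asymptotically independent of the entire network of large taus. For $d=O(n)$ our condition is necessary and sufficient. For polynomially growing $d$, a transition from independence to determination occurs at expected degree $n^{1+o(1)}$.

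We have not described the window between (2) and $dp\ge n^{1+\epsilon}$, and Theorem 3.2(2) does not cover superpolynomial $d$. The paper is theoretical and concerns the null hypothesis only. Power and finite-sample performance depend on the choice of $P_t$ and are not studied here.

## References

Bubeck, S., Ding, J., Eldan, R., and Rácz, M.Z. (2016), 'Testing for High-dimensional Geometry in Random Graphs', *Random Structures & Algorithms*, 49, 503–532.

Chen, L.H.Y., Goldstein, L., and Shao, Q.-M. (2011), *Normal Approximation by Stein's Method*, Springer.

Chen, L.H.Y., and Shao, Q.-M. (2007), 'Normal Approximation for Nonlinear Statistics Using a Concentration Inequality Approach', *Bernoulli*, 13, 581–599.

Diaconis, P., and Graham, R.L. (1977), 'Spearman's Footrule as a Measure of Disarray', *Journal of the Royal Statistical Society, Series B*, 39, 262–268.

Donoho, D., and Jin, J. (2004), 'Higher Criticism for Detecting Sparse Heterogeneous Mixtures', *The Annals of Statistics*, 32, 962–994.

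Feng, L., Jiang, T., Liu, B., and Xiong, W. (2022), 'Max-sum Tests for Cross-sectional Independence of High-dimensional Panel Data', *The Annals of Statistics*, 50, 1124–1143.

Féray, V., Méliot, P.-L., and Nikeghbali, A. (2016), *Mod-φ Convergence: Normality Zones and Precise Deviations*, Springer.

Han, F., Chen, S., and Liu, H. (2017), 'Distribution-free Tests of Independence in High Dimensions', *Biometrika*, 104, 813–828.

Heiny, J., and Kleemann, C. (2023), 'Asymptotic Independence of Point Process and Frobenius Norm of a Large Sample Covariance Matrix', arXiv preprint.

James, G., and Kerber, A. (1981), *The Representation Theory of the Symmetric Group*, Addison-Wesley.

Kendall, M.G. (1938), 'A New Measure of Rank Correlation', *Biometrika*, 30, 81–93.

Knuth, D.E. (1998), *The Art of Computer Programming* (Vol. 3, 2nd ed.), Addison-Wesley.

Leung, D., and Drton, M. (2018), 'Testing Independence in High Dimensions with Sums of Rank Correlations', *The Annals of Statistics*, 46, 280–307.

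Li, D., and Xue, L. (2015), 'Joint Limiting Laws for High-dimensional Independence Tests', arXiv preprint.

Liu, S., Mohanty, S., Schramm, T., and Yang, E. (2021), 'Testing Thresholds for High-dimensional Sparse Random Geometric Graphs', arXiv:2111.11316.

Mao, C., and Zhang, S. (2024), 'Impossibility of Latent Inner Product Recovery via Rate Distortion', arXiv:2407.11932.

Mao, G. (2018), 'Testing Independence in High Dimensions Using Kendall's Tau', *Computational Statistics & Data Analysis*, 117, 128–137.

McDiarmid, C. (1989), 'On the Method of Bounded Differences', in *Surveys in Combinatorics*, Cambridge University Press, pp. 148–188.

Montanari, A. (2008), 'Estimating Random Variables from Random Sparse Observations', *European Transactions on Telecommunications*, 19, 385–403.

Sarnak, P., and Xue, X. (1991), 'Bounds for Multiplicities of Automorphic Representations', *Duke Mathematical Journal*, 64, 207–227.

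Schott, J.R. (2005), 'Testing for Complete Independence in High Dimensions', *Biometrika*, 92, 951–956.

Shi, H. (2026), 'A Note on the Finite-exceedance Dependence Principle for Sum–Maximum Asymptotic Independence', arXiv:2611.03351.

Shi, X., Jiang, Y., Du, J., and Miao, Z. (2024), 'An Adaptive Test Based on Kendall's Tau for Independence in High Dimensions', *Journal of Nonparametric Statistics*, 36, 1064–1087.

Wang, H., Liu, B., Feng, L., and Ma, Y. (2024), 'Rank-based Max-sum Tests for Mutual Independence of High-dimensional Random Vectors', *Journal of Econometrics*, 238, 105578.

Zhao, P., and Ma, H. (2026), 'Adaptive L-tests for High Dimensional Independence', arXiv:2601.19688.

Zhao, P., Wang, H., and Feng, L. (2026), 'Rank-based Tests for Mutual Independence of High-dimensional Random Vectors via $L_q$ Norm', arXiv:2605.25380.

## Appendix 1.

The following published results are used without proof. Here $Z\sim N(0,1)$.

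**Lemma A.1 (Chen, Goldstein, and Shao 2011, Chapters 2–3):** *For 1-Lipschitz $\varphi$, the equation $f'(x)-xf(x)=\varphi(x)-\mathrm E\varphi(Z)$ has a solution with $|f|\le2$, $|f'|\le1$ and $|f''|\le2$. The Kolmogorov distance of any law from $N(0,1)$ is at most twice the square root of its $W_1$ distance from $N(0,1)$.*

**Lemma A.2 (McDiarmid 1989):** *Let $F$ be a function of $n$ independent variables that changes by at most $b$ when one variable is changed. Then $\Pr(|F-\mathrm EF|>u)\le2\exp\{-2u^2/(nb^2)\}$.*

**Lemma A.3 (Chen and Shao 2007, Theorem 2.1):** *Let $U_1,\dots,U_n$ be independent. Let $g_i=g_i(U_i)$ be centred, and let $W=\sum_ig_i$ have variance one. Let $\Delta$ be a function of the $U_j$, and let $\Delta_i$ be a function of $(U_j)_{j\ne i}$. Then*

$$\sup_x|\Pr(W+\Delta\le x)-\Phi(x)|\le6.1\sum_i\mathrm E|g_i|^3+\mathrm E|W\Delta|+\sum_i\mathrm E|g_i(\Delta-\Delta_i)|.$$

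**Lemma A.4 (Permutations):**

(1) (Knuth 1998, Section 5.1.1) *Permutations with $j$ inversions are in bijection with integer vectors $(c_1,\dots,c_n)$ satisfying $0\le c_i<i$ and $\sum_ic_i=j$.*

(2) (Diaconis and Graham 1977) *For $x,y\in\mathfrak S_n$, $\sum_i|x_i-y_i|\ge\binom n2\delta(x,y)$.*

(3) (James and Kerber 1981) *For $n\ge5$, every irreducible representation of $\mathfrak S_n$ other than the trivial and sign representations has dimension at least $n-1$.*

**Lemma A.5 (Féray, Méliot, and Nikeghbali 2016, Chapter 9):** *Consider $N$ real random variables bounded by $b$ in modulus, with a dependency graph of maximal degree $D$. The $r$th cumulant of their sum has modulus at most $2^{r-1}r^{r-2}N(D+1)^{r-1}b^r$.*

## Appendix 2.

When convenient, we represent $R$ as the rank vector of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$.

**Proof of Lemma 2.2:** (1) By Lemma A.2, every vector $\mathbf c$ with entries in $[-1,1]$ satisfies

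$$\Pr\{|\mathbf c^\top s(R)|>un^{3/2}\}\le2e^{-u^2/2}.\tag{A1}$$

Since $\nu\asymp n^{3/2}$, we have $\Pr(|z_{12}|>u)\le2e^{-cu^2}$. The variable $z_{12}$ is asymptotically standard normal (Kendall 1938), so $\kappa^2\to2$. Also $\kappa>0$ for each $n\ge3$, whence $\kappa\ge c$. The first three claims follow. The last two follow by integrating $\Pr(|z_{12}|J_{12}>u)\le\min(p,2e^{-cu^2})$.

(2) Put $v(x)=s(x)\otimes s(x)-\mathrm E\{s(R)\otimes s(R)\}$. Since $\mathrm Ez(x,R)^2=1$ for every $x$,

$$h(x,y)=v(x)^\top v(y)/(\kappa\nu^2).$$

Thus $h$ is positive semidefinite. Its non-zero eigenvalues are those of $\Xi/(\kappa\nu^2)$, where $\Xi=\mathrm{Cov}\{v(R)\}$.

The entries of $\Xi$ are $\mathrm{Cov}(s_es_f,s_{e'}s_{f'})$ for two-element sets $e,f,e',f'$, and have modulus at most one. A non-zero entry requires $e'\cup f'$ to meet $e\cup f$. If $e'$ and $f'$ are disjoint, each of them must meet $e\cup f$, since otherwise one centred factor is independent of the other three. In all cases $e'\cup f'$ has at most two elements outside $e\cup f$. Each row of $\Xi$ therefore has at most $Cn^2$ non-zero entries, and $\|\Xi\|_{\rm op}\le Cn^2$. ■

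**Proof of Lemma 3.1:** *Step 1: choosing the number of extra vertices.* Put $r=d-1$ and $\mathcal D_N=\sigma(R_j,Y_{0j}:1\le j\le N)$. For $r<N\le3r$, let

$$m=\mathrm E\Big(\sum_{j=1}^rh_{0j}\,\Big|\,\mathcal D_N\Big).$$

For $\ell\le r$, define $m^{(\ell)}$ by deleting $h_{0\ell}$ from the sum and $(R_\ell,Y_{0\ell})$ from the conditioning. We claim that $N$ can be chosen so that

$$\|m-m^{(\ell)}\|_2\le5\beta\quad(\ell\le r),\qquad \|m\|_2^2\le5r\beta^2.\tag{A2}$$

Set

$$A_N=\Big\|\mathrm E\Big(\sum_{j=1}^{r-1}h_{0j}\,\Big|\,\mathcal D_N\Big)\Big\|_2^2,\qquad \Delta_N=A_N-A_{N-1}\ge0 .$$

Interchanging the labels $r$ and $N$ shows that $\|m^{(r)}\|_2^2=A_{N-1}$. Also $\|\mathrm E(h_{0\ell}\mid\mathcal D_N)\|_2\le\beta$. Pythagoras' theorem and symmetry give

$$\|m-m^{(\ell)}\|_2\le\beta+\Delta_N^{1/2}.$$

Since $m^{(\ell)}$ does not involve $R_\ell$, we have $\mathrm E(m^{(\ell)}h_{0\ell})=0$. Hence

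$$\|m\|_2^2=\sum_{\ell\le r}\mathrm E\{(m-m^{(\ell)})\,\mathrm E(h_{0\ell}\mid\mathcal D_N)\}\le r\beta(\beta+\Delta_N^{1/2}).$$

It therefore suffices to find $N$ with $\Delta_N\le16\beta^2$.

Suppose that $\Delta_N>16\beta^2$ for all $r<N\le3r$. Then $A_{2r}>16r\beta^2$, and

$$0<A_N\le2\|m\|_2^2+2\beta^2\le4r\beta^2+2r\beta\Delta_N^{1/2}\le3r\beta\Delta_N^{1/2}.$$

In particular $\beta>0$. For $2r<N\le3r$, we obtain

$$\frac1{A_{N-1}}-\frac1{A_N}\ge\frac{\Delta_N}{A_N^2}\ge\frac1{9r^2\beta^2}.$$

Summing gives $A_{2r}\le9r\beta^2$, a contradiction. Fix $N$ satisfying (A2).

*Step 2: cancellation of conditional means.* Work with $R_1,\dots,R_{N+1}$, and let $\mathcal G=\sigma(Y_{k\ell}:1\le k<\ell\le N+1)$. By convexity of $W_1$, it is enough to prove the bound with conditioning on this larger $\sigma$-field.

Write $R_{-k}$ for these variables with $R_k$ omitted. For $k\le d$, put

$$\mathcal G_k=\mathcal G\vee\sigma(R_{-k}),\qquad \xi_k=\sum_{\ell\le d,\,\ell\ne k}h_{k\ell},\qquad m_k=\mathrm E(\xi_k\mid\mathcal G_k),\qquad\eta_k=\xi_k-m_k .$$

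Since $\mathcal G_k=\sigma(R_j,Y_{kj}:j\ne k)$, the variable $m_k$ is a copy of $m$. Let $m_k^{(\ell)}$ be the corresponding copy of $m^{(\ell)}$.

Both $m_k$ and $m_k^{(\ell)}$ have mean zero given $R_{-k}$, and $m_k^{(\ell)}$ is a function of $R_{-\ell}$. Consequently, for $k\ne\ell$,

$$\mathrm E(m_km_\ell)=\mathrm E\{(m_k-m_k^{(\ell)})(m_\ell-m_\ell^{(k)})\}\le25\beta^2 .$$

Together with (A2) and $\|\eta_k\|_2^2\le\|\xi_k\|_2^2=d-1$, this gives

$$\Big\|\sum_{k\le d}m_k\Big\|_2\le Cd\beta,\qquad \mathrm E|\eta_k^2-\xi_k^2|\le2\|m_k\|_2\|\xi_k\|_2\le Cd\beta.\tag{A3}$$

*Step 3: Stein's method given $\mathcal G$.* On each atom of $\mathcal G$, choose a 1-Lipschitz function attaining the $W_1$ distance, and let $f$ be its solution in Lemma A.1. The expected distance equals $\mathrm E\{f'(S)-Sf(S)\}$, where the random function $f$ is $\mathcal G$-measurable.

Put $\sigma^2=\binom d2$, so that $S=(2\sigma)^{-1}\sum_k(\eta_k+m_k)$. The variable $S-\eta_k/\sigma$ is $\mathcal G_k$-measurable. Hence $\mathrm E\{\eta_kf(S-\eta_k/\sigma)\}=0$, and Taylor's formula yields

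$$\mathrm E\{f'(S)-Sf(S)\}\le\mathrm E\Big|1-\frac1{2\sigma^2}\sum_k\eta_k^2\Big|+\frac1{2\sigma^3}\sum_k\mathrm E|\eta_k|^3+\frac1\sigma\mathrm E\Big|\sum_km_k\Big|.\tag{A4}$$

The last term is at most $C\beta$ by (A3). Given $R_k$, the summands of $\xi_k$ are independent and centred, so $\mathrm E\xi_k^4\le3d^2\|h\|_4^4$. Since $\|\eta_k\|_3\le2\|\xi_k\|_4$, the middle term is at most $Cd^{-1/2}\|h\|_4^3$.

For the first term, write

$$\sum_k\xi_k^2-2\sigma^2=2\sum_{k<\ell}(h_{k\ell}^2-1)+(d-2)\sum_{\ell\ne j}h^{(2)}_{\ell j}+\sum_{k,\ell,j\text{ distinct}}(h_{k\ell}h_{kj}-h^{(2)}_{\ell j}).$$

In the first sum, terms with disjoint index sets are independent. In each of the other two sums, terms with different index sets are orthogonal. The three $L^2$ norms are thus at most $Cd^{3/2}\|h\|_4^2$, $Cd^2\|h^{(2)}\|_2$ and $Cd^{3/2}\|h\|_4^2$. Combining these bounds with (A3), (A4) and $\|h\|_4\ge1$ proves the lemma. ■

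**Proof of Lemma 3.2:** Write $\delta=\delta(x,y)$. We may assume $\delta n\ge10$, since otherwise the bound is trivial. Say that $i\succ j$ if $x_i>x_j$ and $y_i<y_j$. This is a strict partial order with $\delta\binom n2$ comparable pairs. The event in question is $\{F=v\}$, where

$$F=\sum_{i\succ j}1\{U_i>U_j\},\qquad v=\frac\delta2\binom n2 .$$

We first bound the probability of an interval of length $4n$. The Hoeffding decomposition is

$$F-v=\sum_i(x_i-y_i)\Big(U_i-\frac12\Big)+\sum_{i\succ j}\Big(1\{U_i>U_j\}-\frac12-U_i+U_j\Big),$$

because $\#\{j:i\succ j\}-\#\{j:j\succ i\}=x_i-y_i$. By Lemma A.4(2) and the Cauchy–Schwarz inequality, the linear part has standard deviation $\varsigma\ge c\delta n^{3/2}$. The terms of the second sum are bounded and orthogonal.

Divide by $\varsigma$ and apply Lemma A.3, taking for $\Delta_i$ the second sum without the terms that involve $U_i$. We have $|g_i|\le n/\varsigma$, $\|\Delta\|_2\le Cn/\varsigma$ and $\sum_i\|\Delta-\Delta_i\|_2^2=2\|\Delta\|_2^2$. All three error terms are therefore at most $Cn/\varsigma$, and

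$$\Pr(|F-v|\le2n)\le C\delta^{-1}n^{-1/2}.\tag{A5}$$

We now pass to a single point. Choose $i_0$ with the most elements below it and $j_0$ with the most elements above it. Both counts are at least $\delta(n-1)/2$. By transitivity, $i_0$ is maximal and $j_0$ is minimal, so $i_0\ne j_0$. Thus $F=F_0+F_1+F_2+F_3$, where $F_0$ involves neither index, $F_3\in\{0,1\}$, and

$$F_1=\#\{j\prec i_0:j\ne j_0,\ U_j<U_{i_0}\},\qquad F_2=\#\{i\succ j_0:i\ne i_0,\ U_i>U_{j_0}\}.$$

Given $\mathcal U=\sigma(U_i:i\ne i_0,j_0)$, the variables $F_1$ and $F_2$ are independent. The conditional probabilities of each are the spacings of at least $\delta n/4$ uniform points. Let $G_1$ and $G_2$ be the corresponding sums of squared spacings. For $r$ points, the Dirichlet moment formula gives

$$\mathrm EG=\frac2{r+2},\qquad \mathrm{Var}\,G=\frac{4r}{(r+2)^2(r+3)(r+4)} .$$

Let $B=\{0\le v-F_0\le2n\}\in\mathcal U$, so that $\{F=v\}\subset B\subset\{|F-v|\le2n\}$. By the Cauchy–Schwarz inequality, each value of $F_1+F_2$ has conditional probability at most $(G_1G_2)^{1/2}$. Hence $\Pr(F=v\mid\mathcal U)\le(G_1+G_2)1_B$. Using $\mathrm E(G1_B)\le\mathrm EG\,\Pr(B)+(\mathrm{Var}\,G)^{1/2}$ and (A5), we conclude that

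$$\Pr(F=v)\le\frac{C}{\delta n}\Pr(B)+\frac{C}{(\delta n)^{3/2}}\le C\delta^{-2}n^{-3/2}.\qquad■$$

**Proof of Lemma 3.3:** Put $N=3d-1$ and $\mathcal D=\sigma(R_j,Y_{0j}:2\le j\le3d)$. Given $\mathcal D$, the vector $R_0$ is uniform on the cell

$$\mathcal C=\{x\in\mathfrak S_n:Y(x,R_j)=Y_{0j}\text{ for }2\le j\le3d\}.$$

Given all the $R_j$, draw $R_0'$ uniformly from $\mathcal C$.

*Step 1: reduction to $z(R_0,R_0')$.* Let $u$, $w$ and $q$ be the conditional means of $h_{01}$, $h_{01}J_{01}$ and $J_{01}$ given $\mathcal D\vee\sigma(R_1)$.

The conditional mean that defines $\beta$ equals $h_{01}$ on $\{J_{01}=1\}$. On $\{J_{01}=0\}$ it equals $(u-w)/(1-q)$, and there it is also bounded by $C(1+t^2)$ in modulus. We have $\mathrm Ew^2\le\mathrm E(h_{01}^2J_{01})$ and $\Pr(q>1/2)\le2p$. Lemma 2.2(1) therefore gives

$$\beta^2\le CpL^2+8\mathrm Eu^2 .$$

Integrating out $R_1$ gives $\mathrm Eu^2=\mathrm Eh^{(2)}(R_0,R_0')$. The kernel $(C/n)h-h^{(2)}$ is positive semidefinite by Lemma 2.2(2), and $R_0,R_0'$ are i.i.d. given $\mathcal D$. Thus $\mathrm Eu^2\le(C/n)\,\mathrm Ez(R_0,R_0')^2$. It remains to prove

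$$\mathrm Ez(R_0,R_0')^2\le C(1+NpL).\tag{A6}$$

Since $z^2\le Cn$, we may assume $n\ge32$ and $Np\le n/16$.

*Step 2: an entropy bound.* Let $\mu$ be the uniform law on $\mathfrak S_n$, and fix an absolute $c_0>0$ with $\mathrm Ee^{2c_0z_{12}^2}\le2$. By Jensen's inequality,

$$c_0\mathrm Ez(R_0,R_0')^2\le\mathrm E\ln\frac1{\mu(\mathcal C)}+\mathrm E\ln\int_{\mathcal C}e^{c_0z(R_0,x)^2}\mu(\mathrm dx).\tag{A7}$$

The first term is the conditional entropy of $(Y_{0j})_{j=2}^{3d}$ given $(R_j)_{j=2}^{3d}$. It is at most $N$ times the entropy of $Y_{01}$.

The entropy of $J_{01}$ is at most $pL$. The values $y$ of $z$ lie in a lattice of span $2/\nu$, so $\sum_ye^{-y^2}\le Cn^{3/2}$. By Gibbs' inequality, the entropy of $z_{01}$ given $J_{01}=1$ is at most $\ln(Cn^{3/2})+\mathrm E(z_{01}^2\mid J_{01}=1)$. Hence

$$\mathrm E\ln\frac1{\mu(\mathcal C)}\le Np\Big(\frac32\ln n+CL\Big).\tag{A8}$$

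*Step 3: cancelling the term $\frac32\ln n$.* Let $\mathcal E=\{2\le j\le 3d:J_{0j}=1\}$ and $D=|\mathcal E|\sim\mathrm{Bin}(N,p)$. Put $\bar\delta(x)=\max\{\delta(R_0,x),1/n\}$.

Given $(R_0,\mathcal E)$, the remaining $R_j$ are independent. If $x\in\mathcal C$, then $z(x,R_j)=z(R_0,R_j)$ for every $j\in\mathcal E$. Lemma 3.2 gives

$$\Pr(x\in\mathcal C\mid R_0,\mathcal E)\le\{Cn^{-3/2}\bar\delta(x)^{-2}/p\}^D,$$

a bound that is trivial when $\delta(R_0,x)<1/n$. By the conditional Jensen inequality and the Cauchy–Schwarz inequality, the second term of (A7) is at most

$$Np\Big(-\frac32\ln n+CL\Big)+\frac12\mathrm E\ln\Big(2\int\bar\delta^{-4D}\mathrm d\mu\Big).\tag{A9}$$

By Lemma A.4(1), at most $\binom{k+n}{n}\le(k+n)^n/n!$ permutations have $k$ or fewer inversions. For $a\ge1/n$, this gives

$$\mu(\bar\delta\le a)\le\frac{(3an^2/2)^n}{(n!)^2}\le(12a)^n .$$

For $a<1/n$ the left side is zero. Integration shows that $\int\bar\delta^{-4D}\mathrm d\mu\le2\cdot12^{4D}$ when $D\le n/8$. In all cases the integral is at most $n^{4D}$. By Chebyshev's inequality,

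$$\mathrm E(D1\{D>n/8\})=Np\Pr\{\mathrm{Bin}(N-1,p)>n/8-1\}\le CNp/n .$$

The last term of (A9) is therefore at most $C(1+Np)$. Adding (A8) and (A9) proves (A6). ■

**Proof of Theorem 3.1:** Apply Lemmas 3.1 and 3.3. By Lemma 2.2, $\|h\|_4\le C$ and $\|h^{(2)}\|_2\le\|h\|_{\rm op}\|h\|_2\le C/n$. The last assertion follows from (1). ■

**Proof of Corollary 3.1:** Choose $\Lambda\to\infty$ so slowly that $\Lambda q\to0$ and $\Lambda dq\ln(e/q)=o(n)$. We first find a level with $\Lambda q\le p\le3\Lambda q$.

Let $I_j$ be the number of permutations with $j$ inversions. The attainable values of $p$ are

$$p_j=\frac2{n!}\sum_{i\le j}I_i,\qquad 0\le j<\frac12\binom n2 ,$$

and the largest of them tends to one. In Lemma A.4(1), lower a positive coordinate $c_i$ by one and count this operation with weight $c_i$. This gives $(j+1)I_{j+1}\le(j+n)I_j$, so $p_{j+1}\le3p_j$ for $j\ge n$. Moreover, $p_n\le2\cdot4^n/n!<e^{-2n}\le q$ for large $n$. The required level therefore exists, and it satisfies (2).

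The number of non-zero entries of $T_t$ has mean at least $\Lambda K$. By pairwise independence, its variance is at most its mean. It is thus at least $K$ with probability tending to one. On that event $V_K$ is a function of $T_t$, and (1) and Theorem 3.1 finish the proof. ■

**Proof of Theorem 3.2(1):** Suppose $\mathcal K\to0$. Then $S_\tau$ is asymptotically standard normal. Since $\mathrm ES_\tau^2=1$, the variables $S_\tau^2$ are uniformly integrable. For each fixed $M$, the conditional mean given $T_t$ of $\max\{-M,\min(S_\tau,M)\}$ tends to zero in $L^2$. It follows that $\|\mathrm E(S_\tau\mid T_t)\|_2\to0$.

The variable

$$B=\binom d2^{-1/2}\sum_{k<\ell}\{h_{k\ell}J_{k\ell}-\mathrm E(h_{12}J_{12})\}$$

is a function of $T_t$. Pairwise independence gives $\mathrm E(S_\tau B)=\mathrm E(h_{12}^2J_{12})\ge\mathrm EB^2$. By the Cauchy–Schwarz inequality,

$$\mathrm E(h_{12}^2J_{12})\le\|\mathrm E(S_\tau\mid T_t)\|_2^2\to0.$$

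For each $\eta>0$, we have $p\le\Pr(|h_{12}|\le\eta)+\eta^{-2}\mathrm E(h_{12}^2J_{12})$. The limit law of $h_{12}$ has no atoms, so $p\to0$. Conversely, if $d=O(n)$ and $p\to0$, then (2) holds. ■

**Proof of Theorem 3.2(2):** Constants may now depend on $A$ and $\epsilon$. We take $n$ large and write $u\lesssim v$ for $u\le n^{o(1)}v$. Put $\gamma=n^{-\epsilon/2}$ and $\varpi=e^{-t^2/2}$. The assumptions and Lemma 2.2(1) give

$$t^2\le C\ln n,\qquad n^{-1/4}\le\gamma,\qquad \sqrt n\le\sqrt{n/p}\le\gamma\sqrt d .$$

We shall construct a function $\hat S$ of $T_t$ with $\|\hat S-S_\tau\|_2\lesssim\gamma$, which proves the claim.

*Step 1: the spectrum of $z$.* Let $Q$ be the orthogonal projection onto $\{(u_i-u_j)_{i<j}:u\in\mathbb R^n\}$, a space of dimension $n-1$. For distinct $i,j,k$, we have $\mathrm E\{\operatorname{sign}(U_i-U_j)\operatorname{sign}(U_i-U_k)\}=1/3$. Direct calculation then gives

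$$\mathrm E\{s(R)s(R)^\top\}=\frac{I+nQ}3,\qquad (Qs(x))_{ij}=\frac{2(x_i-x_j)}n .$$

Hence $\Pi_0(x,y)=3(n+1)^{-1}s(x)^\top Qs(y)$ is an invariant projection kernel of rank $n-1$. It is a multiple of Spearman's rho. With $\alpha=(n+1)/(3\nu)\asymp n^{-1/2}$ and $\varrho=z^{(2)}$, we obtain

$$\|z-\alpha\Pi_0\|_2^2=\frac1{9\nu^2}\binom{n-1}2\le\frac Cn,\qquad \varrho=\alpha^2\Pi_0+\frac{z-\alpha\Pi_0}{3\nu}.\tag{A10}$$

By (A1), the kernels $z$, $n^{-1/2}\Pi_0$ and $n^{1/2}\varrho$ have uniformly sub-Gaussian tails.

*Step 2: an observable kernel.* Fix $x,y\in\mathfrak S_n$ and put

$$\Psi(w,w')=\mathrm E\exp\{wz(x,R)+w'z(y,R)\}.$$

For real $w,w'$, the exponent is a sum of $\binom n2$ terms bounded by $(|w|+|w'|)/\nu$, with a dependency graph of degree less than $2n$. By Lemma A.5, its $r$th cumulant has modulus at most $r!\,C^rn^{1-r/2}(|w|+|w'|)^r$. This cumulant is a homogeneous polynomial in $(w,w')$, so polarisation extends the bound to complex arguments with a larger $C$. Odd cumulants vanish, because reversing the ranks changes $s(R)$ to $-s(R)$.

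Summing the cumulant series gives, for complex $w,w'$ with $|w|,|w'|\le n^{1/8}$,

$$\Psi(w,w')=\exp\Big\{\frac{w^2+w'^2}2+ww'\varrho(x,y)+O\Big(\frac{(|w|+|w'|)^4}n\Big)\Big\}.\tag{A11}$$

In particular, $p\le2e^{-t^2}\Psi(t,0)\le3\varpi$.

Fix a smooth function $\chi\ge0$, not identically zero, with support in $[0,1]$. Define

$$a(x,y)=\chi\{z(x,y)-t\}-\mathrm E\chi(z_{12}-t).$$

Then $a_{k\ell}$ is a function of $Y_{k\ell}$, $\|a\|_\infty\le C$ and $\|a\|_2\le C\sqrt p$.

For $w=t+\mathrm iv$, put $\hat\chi(w)=(2\pi)^{-1}\int\chi(u)e^{-wu}\mathrm du$. Integration by parts gives $|\hat\chi(w)|\le C_k(1+|w|)^{-k}$ for every $k$, uniformly in $t\ge0$. With $w'=t+\mathrm iv'$, Fourier inversion yields

$$a^{(2)}(x,y)=\iint\hat\chi(w)\hat\chi(w')e^{-t(w+w')}\{\Psi(w,w')-\Psi(w,0)\Psi(0,w')\}\,\mathrm dv\,\mathrm dv'.$$

By sub-Gaussianity, the expression in braces has modulus at most $Ce^{Ct^2}\le n^C$. The region $\max(|w|,|w'|)>n^{1/8}$ therefore contributes $O(n^{-k})$ for every $k$.

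On the remaining region, if $|\varrho(x,y)|\le n^{-1/4}$, then (A11) shows that the expression in braces equals

$$e^{(w^2+w'^2)/2}\big[ww'\varrho+O\{(|w|+|w'|)^4(\varrho^2+n^{-1})\}\big].$$

Now $e^{w^2/2-tw}=\varpi e^{-v^2/2}$, $\mathrm E(Ze^{wZ})=we^{w^2/2}$ and $\varpi\ge n^{-C}$. On $\{|\varrho|\le n^{-1/4}\}$ we thus have

$$a^{(2)}=\lambda^2\varrho+O\{\varpi^2(\varrho^2+n^{-1})\},\qquad \lambda=\mathrm E\{Z\chi(Z-t)\}\ge ce^{-t}\varpi .$$

In particular, $p\le3\varpi\lesssim\lambda$. The set $\{|\varrho|>n^{-1/4}\}$ has probability at most $2e^{-c\sqrt n}$, and $a^{(2)}$ and $\lambda^2\varrho$ are bounded. Using $\|\varrho\|_4^2\le C/n$ and (A10), we arrive at

$$\frac{a^{(2)}}{(\lambda\alpha)^2}=\Pi_0+H,\qquad\|H\|_2\lesssim1.\tag{A12}$$

*Step 3: the spectrum of $a$.* A symmetric invariant kernel commutes with the regular representation of $\mathfrak S_n$. The constant function and the sign character $\mathrm{sgn}$ are eigenfunctions. By Lemma A.4(3), every eigenvalue on their orthogonal complement has multiplicity at least $n-1$.

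Both $a$ and $\Pi_0$ annihilate constants. Interchanging two coordinates outside $\{i,j\}$ shows that $\mathrm E\{\mathrm{sgn}(R)s_{ij}(R)\}=0$, so $\Pi_0$ also annihilates $\mathrm{sgn}$. Interchanging the ranks 1 and 2 in $R$ reverses $\mathrm{sgn}(R)$ and changes $z(x,R)$ by $2/\nu$. It leaves $a(x,R)$ unchanged unless one of the two values of $z$ exceeds $t$. The eigenvalue of $a$ at $\mathrm{sgn}$ is therefore $O(p/\nu)$, and that of $H$ is $\lesssim n^{-2}$.

All other eigenvalues of $H$ have modulus at most $\|H\|_2/\sqrt{n-1}$. Hence $\|H\|_{\rm op}\lesssim n^{-1/2}$. By Weyl's inequality, $\Pi_0+H$ has $n-1$ eigenvalues equal to $1+o(1)$, and the rest are $\lesssim n^{-1/2}$.

The leading $(n-1)$-dimensional space is a sum of eigenspaces of $a$ and is orthogonal to $1$ and $\mathrm{sgn}$. By the multiplicity bound it is a single eigenspace. Let $\theta$ be its eigenvalue and $\Pi$ its projection kernel. Then $|\theta|\sim\lambda\alpha$, and we can write

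$$a/\theta=\Pi+b,\qquad (a/\theta)^{(r)}=\Pi+b^{(r)},$$

with $\Pi$ and $b$ invariant. We have

$$\|b\|_{\rm op}\lesssim\gamma,\qquad \|b\|_2\le\frac{\|a\|_2}{|\theta|}\lesssim\gamma\sqrt d,\qquad \|b\|_\infty\le\frac C{|\theta|}+n\lesssim d .$$

For $r\ge2$, invariance and the Cauchy–Schwarz inequality give $\|b^{(r)}\|_\infty\le\|b\|_2\|b^{(r-1)}\|_2$. Thus, for each fixed $r\ge1$,

$$\|b^{(r)}\|_2\lesssim\gamma^r\sqrt d,\qquad\|b^{(r)}\|_\infty\lesssim\gamma^{r-1}d.\tag{A13}$$

Among orthogonal projections of rank $n-1$, $\Pi$ is the closest to $\Pi_0+H$ in Hilbert–Schmidt norm. Hence $\|\Pi-\Pi_0\|_2\le2\|H\|_2\lesssim1$.

The projection onto the range of $\Pi-\Pi_0$ is invariant and has rank at most $2n$. Composing $\Pi-\Pi_0$ with it and applying the Cauchy–Schwarz inequality gives

$$\|\Pi-\Pi_0\|_\infty\le\sqrt{2n}\,\|\Pi-\Pi_0\|_2\lesssim\sqrt n .$$

It follows that $|\Pi_{12}|\lesssim\sqrt n$ and $|z_{12}|\lesssim1$ outside an event of probability at most $Ce^{-c\ln^2n}$. All our kernels are bounded by powers of $n$, so such events are negligible in the estimates below. Since $\|\alpha\Pi-z\|_2\lesssim n^{-1/2}$ by (A10), we obtain

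$$\|\alpha^2\Pi^2-z^2\|_2\lesssim n^{-1/2},\tag{A14}$$

where the squares are pointwise.

*Step 4: cycles of two consecutive lengths.* Fix an integer $m\ge3$ with $(m-2)\epsilon\ge4A$, so that $\gamma^{m-1}\sqrt d\le\gamma n/d$. Let $\Gamma_m$ be the average of

$$\theta^{-m}a_{k_1k_2}a_{k_2k_3}\cdots a_{k_mk_1}$$

over distinct $k_1,\dots,k_m\le d$. Put $G_m=(\Gamma_m-\mathrm E\Gamma_m)/m$. Both $G_m$ and $G_{m+1}$ are functions of $T_t$.

For $j\ge2$ and kernels $H_1,\dots,H_j$, let $F=\prod_{i=1}^jH_i(x_i,x_{i+1})$, where $x_{j+1}=x_1$. Let $\mathrm E_i$ integrate out $x_i$. Denote by $[H_1,\dots,H_j]$ the average of $\prod_i(I-\mathrm E_i)F$ over all $j$-tuples of rank vectors with distinct indices. This bracket is multilinear and invariant under cyclic shifts. Summands with different index sets are orthogonal, so its $L^2$ norm is at most $\binom dj^{-1/2}\|F\|_2$.

Apply the Hoeffding decomposition to the cycle. Retaining $j$ vertices with cyclic gaps $r_1,\dots,r_j$, and integrating out the others, leaves the kernels $\Pi+b^{(r_i)}$. First-order components vanish by invariance. A vertex set with one marked element corresponds to a starting point and a composition of $m$. Therefore

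$$G_m=\sum_{j=2}^m\frac1j\sum_{\substack{r_1+\dots+r_j=m\\ r_i\ge1}}[\Pi+b^{(r_1)},\dots,\Pi+b^{(r_j)}].$$

Expand each bracket. The number of resulting terms depends only on $m$. For a given term, let $k$ be the number of slots occupied by $\Pi$, and let $r$ be the sum of the exponents in the other slots. If $k\ge1$, those other slots form a forest, so their factors are independent. By (A13) and the bound on $\Pi$, the norm of the term is

$$\lesssim(n/d)^{k/2}\gamma^r.\tag{A15}$$

There are four cases.

(i) If $j=k=2$, the terms sum to $\frac{m-1}2[\Pi,\Pi]$.

(ii) If $k\ge2$ and $j\ge3$, then $k\ge3$ or $r\ge1$. By (A15), each term has norm $\lesssim\gamma n/d$.

(iii) If $k=1$, cyclic invariance shows that the terms sum to

$$\sum_{j\ge2}\ \sum_{r_1+\dots+r_{j-1}\le m-1}[b^{(r_1)},\dots,b^{(r_{j-1})},\Pi].$$

In $G_{m+1}-G_m$, all such terms cancel except those with $r_1+\dots+r_{j-1}=m$. These have norm $\lesssim\gamma^m\le\gamma n/d$.

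(iv) If $k=0$, bound one factor by its supremum. The remaining factors form a path. By (A13), the norm is $\lesssim\gamma^{m-1}\sqrt d\le\gamma n/d$.

The bounds in (ii) and (iv) also hold for $G_{m+1}$. Consequently,

$$\Big\|G_{m+1}-G_m-\frac12[\Pi,\Pi]\Big\|_2\lesssim\frac{\gamma n}d,\qquad [\Pi,\Pi]=\binom d2^{-1}\sum_{k<\ell}(\Pi_{k\ell}^2-\mathrm E\Pi_{12}^2).$$

Define

$$\hat S=\frac{2\alpha^2}\kappa\binom d2^{1/2}(G_{m+1}-G_m).$$

The variables $\alpha^2\Pi_{k\ell}^2-z_{k\ell}^2$ are pairwise independent. Hence (A14) gives $\|\hat S-S_\tau\|_2\lesssim\gamma+n^{-1/2}\lesssim\gamma$. Since $\hat S$ is a function of $T_t$,

$$\mathrm E\,\mathrm{Var}(S_\tau\mid T_t)\le\|\hat S-S_\tau\|_2^2\le n^{-\epsilon+o(1)}.\qquad■$$

**Proof of Theorem 3.3:** We have $\{C_{\tau,t}>u\}=\{P_t>u,\ S_\tau<\Phi^{-1}(1-u)\}$. Conditioning on $T_t$ and on the independent randomisation gives

$$|\Pr(C_{\tau,t}>u)-(1-u)\Pr(P_t>u)|\le\mathcal K .$$

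By Theorem 3.1, $\mathcal K\to0$, and so $\Pr(C_{\tau,t}>u)\to(1-u)^2$. ■
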